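# Concentration on half the variance in approximate Bayesian computation without identifiability

Claude

*Autonomous unpublished manuscript*

## Summary

When the limiting discrepancy does not identify the parameter, approximate Bayesian computation (ABC) posteriors are known to concentrate near the equivalence set of the generative parameter. We ask where in that set the mass goes as the threshold shrinks with the sample size $n$. We answer this for Markov simulators whose trajectories are compared with the data in Euclidean distance, so that the limiting discrepancy determines the drift but not the noise. For all thresholds strictly between the orders $n^{-1}$ and $n^{-1/2}$, the pseudo-posterior concentrates on the minimizers of an explicit functional. These are the parameters with exactly half the true noise covariance, whenever the equivalence set contains any. The generative parameter is then excluded, even in a correctly specified model. The coarsened-posterior minimizes a different functional and selects the least noisy simulators. The range of thresholds is sharp, and averaging two simulated increments at each step removes the bias.

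*Some key words:* Approximate Bayesian computation; Coarsened-posterior; Non-identifiability; Posterior inconsistency; Pseudo-posterior; Small ball probability.

## 1. Introduction

Approximate Bayesian computation weights a parameter by the chance that data simulated from it fall near the observations. Nguyen et al. (2023) studied the case where the large sample limit $D_\infty$ of the discrepancy vanishes on a whole set $\Theta_0$ containing the generative parameter $\theta_0$. They showed that, for a small fixed threshold, both the pseudo-posterior and its data-averaged counterpart, the coarsened-posterior, concentrate near $\Theta_0$. Their limit gives equal weight, relative to the prior, to all points of $\Theta_0$. Non-identifiability thus appears harmless: ABC learns what $D_\infty$ can see and leaves the rest to the prior.

We ask whether this remains true as the threshold decreases. Does ABC keep any mass near $\theta_0$, and do the two posteriors still agree? We show that both answers can be negative for a common use of ABC, the matching of trajectories of a population model (e.g. Toni et al., 2009), and we find the two limits.

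Let $\mathbb T\subset\mathbb R^q$ be compact, with prior $\Pi$. Let $Q_0(t,u;\cdot)$ and $Q_\theta(t,u;\cdot)$, $\theta\in\mathbb T$, be probability laws on $\mathbb R^d$ depending measurably on $\theta$ and $(t,u)\in[0,1]\times\mathbb R^d$. The model is correctly specified if $Q_0=Q_{\theta_0}$ for some $\theta_0\in\mathbb T$. With $t_k=k/n$, the data $\mathbf X_n=(X_1,\dots,X_n)$ and an independent simulation $\mathbf Y_n$ are generated, given their pasts, by

$$X_{k+1}\sim Q_0(t_k,U_k;\cdot),\quad Y_{k+1}\sim Q_\theta(t_k,V_k;\cdot),\qquad U_k=\frac1n\sum_{i\le k}X_i,\quad V_k=\frac1n\sum_{i\le k}Y_i .$$

This covers independent observations, incidence counts and discrete-time density-dependent population processes. The discrepancy is

$$D=\Big(\frac1n\sum_{k=1}^n|V_k-U_k|^2\Big)^{1/2},$$

where $|\cdot|$ is the Euclidean norm, or the operator norm of a matrix. Since $D$ is a metric on data sets, it discards no information. For a kernel $W$ and threshold $\epsilon_n$, put $\mathcal L_n(\theta)=\mathrm E\{W(D/\epsilon_n)\mid\mathbf X_n\}$. The *pseudo-posterior* and *coarsened-posterior* are

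$$\Pi_n(\mathrm d\theta)\propto\mathcal L_n(\theta)\,\Pi(\mathrm d\theta),\qquad\bar\Pi_n(\mathrm d\theta)\propto\mathrm E\{\mathcal L_n(\theta)\}\,\Pi(\mathrm d\theta).$$

Either is set to $\Pi$ if its normalizing constant vanishes.

The general concentration theorems of Bernton et al. (2019), Legramanti et al. (2025) and Nguyen (2026) use thresholds at least as large as the sampling error of the discrepancy, here $n^{-1/2}$. Smaller thresholds are understood for identifying summaries of fixed dimension, where they are beneficial (Frazier et al., 2018; Li & Fearnhead, 2018). We study the range

$$n\epsilon_n\to\infty,\qquad n^{1/2}\epsilon_n\to0.\tag{1}$$

Proofs are in the Appendix.

## 2. Asymptotics of the ABC likelihoods

Let $b_\theta(t,u)$ and $a_\theta(t,u)$ be the mean and covariance of $Q_\theta(t,u;\cdot)$, and let $u_\theta$ solve $u_\theta'=b_\theta(t,u_\theta)$ with $u_\theta(0)=0$. Define $b_0,a_0,u_0$ likewise, and set

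$$D_\infty(\theta)=\Big(\int_0^1|u_\theta-u_0|^2\,\mathrm dt\Big)^{1/2},\qquad\Theta_0=\{\theta\in\mathbb T:D_\infty(\theta)=0\}.$$

We write $c,C$ for positive constants and assume the following.

**A1** Each of the laws $Q_0(t,u;\cdot)$ and $Q_\theta(t,u;\cdot)$ has covariance at least $cI$, and integrates $e^{c|y|}$ to at most $C$.

**A2** The functions $b_0,a_0$ are Lipschitz in $(t,u)$, and $b_\theta,a_\theta$ are Lipschitz in $(\theta,t,u)$.

**A3** The set $\Theta_0$ is non-empty. The supremum norm and Lipschitz constant of $b_\theta-b_0$ are at most $CD_\infty(\theta)$.

**A4** For some $\kappa\ge0$, $\Pi(D_\infty\le r)\le Cr^\kappa$ for all $r>0$, and $\liminf_{r\to0}r^{-\kappa}\Pi(\mathbb O\cap\{D_\infty\le r\})>0$ for every open $\mathbb O$ meeting $\Theta_0$.

**A5** The kernel $W\ge0$ is bounded, vanishes on $(1,\infty)$, and is bounded away from zero on $[0,x]$ for each $x<1$.

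Under A1 and A2, $D\to D_\infty(\theta)$ almost surely, by Lemma 1 below. Assumption A3 says that $D_\infty$ identifies the drift. In A4, $\kappa$ counts the identified directions. The accept/reject, triangular, Epanechnikov and triweight kernels all satisfy A5.

Write $A_\theta(t)=a_\theta(t,u_0(t))$ and $A_0(t)=a_0(t,u_0(t))$, and define

$$K(\theta)=\int_0^1\operatorname{tr}\Big(A_\theta^{1/2}+\tfrac12A_\theta^{-1/2}A_0\Big)\mathrm dt,\qquad\bar K(\theta)=\int_0^1\operatorname{tr}\big\{(A_\theta+A_0)^{1/2}\big\}\mathrm dt .\tag{2}$$

Both functions are positive and Lipschitz on $\mathbb T$. Put

$$\nu_n=(n\epsilon_n^2)^{-1},\qquad\varrho_n=n^{1/2}\epsilon_n+(n\epsilon_n)^{-1},$$

so that $\nu_n\to\infty$ and $\varrho_n\to0$ under (1). We say that events hold *with high probability* if their complements have probability $O(\varrho_n^p)$ for every $p$. If $\epsilon_n=n^{-\gamma}$ with $1/2<\gamma<1$, such events almost surely hold for all large $n$, by the Borel–Cantelli lemma.

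**Theorem 1.** *Assume A1–A5 and (1). For $\mathbb A\subset\mathbb T$, let $\mathcal I(\mathbb A)=\inf_{\mathbb A\cap\Theta_0}K^2/8$, where $\inf\emptyset=\infty$.*

*(i) If $\mathbb O$ is open in $\mathbb T$ and $J>\mathcal I(\mathbb O)$, then with high probability*
$$\int_{\mathbb O}\mathcal L_n\,\mathrm d\Pi\ge n^{-\kappa/2}e^{-J\nu_n}.$$

*(ii) If $\mathbb F$ is closed and $J<\mathcal I(\mathbb F)$, then with high probability*
$$\int_{\mathbb F}\mathcal L_n\,\mathrm d\Pi\le n^{-\kappa/2}e^{-J\nu_n}.$$

*(iii) With $\mathrm E\mathcal L_n$ and $\bar K$ in place of $\mathcal L_n$ and $K$, both inequalities hold for all large $n$.*

The two terms of $K$ have a simple interpretation. An accepted simulation must suppress its own fluctuations, which is harder when $A_\theta$ is large. It must also imitate those of the data, which is harder when $A_\theta$ is small. The coarsened likelihood averages over the data, so only the first cost remains, now applied to the difference of the two paths.

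*Remark 1.* The bound in A3 holds if $b_\theta-b_0=\sum_j\beta_j(\theta)f_j$ for finitely many bounded Lipschitz $f_j$ such that the functions $t\mapsto f_j(t,u_0(t))$ are linearly independent. Indeed,

$$\int_0^t(b_\theta-b_0)(s,u_0)\,\mathrm ds=u_\theta(t)-u_0(t)-\int_0^t\{b_\theta(s,u_\theta)-b_\theta(s,u_0)\}\,\mathrm ds .$$

The $L_2$ norm of the left side is at least $c|\beta(\theta)|$, and that of the right side is at most $CD_\infty(\theta)$.

*Remark 2.* Only the transition laws in a tube $|u-u_0(t)|\le r$ matter. Replace $u$ in each law by its projection onto this ball, and suppose that the modified model satisfies A1–A4. The data remain within $r/2$ of $u_0$ except with probability $Ce^{-cn}$, and accepted paths satisfy $\max_k|V_k-U_k|\le n^{1/2}\epsilon_n\to0$. Since $\nu_n=o(n)$, Theorem 1 transfers to the original model.

## 3. Concentration of mass inside the equivalence set

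Let $\Theta_*$ and $\bar\Theta_*$ be the sets of minimizers of $K$ and $\bar K$ over $\Theta_0$. Write $\mathbb A^\lambda$ for the open $\lambda$-neighbourhood of $\mathbb A$ in $\mathbb T$.

**Theorem 2.** *Assume A1–A5 and (1). For every $\lambda>0$ there is $c>0$ such that (i) $\Pi_n(\Theta_*^\lambda)\ge1-e^{-c\nu_n}$ with high probability, and (ii) $\bar\Pi_n(\bar\Theta_*^\lambda)\ge1-e^{-c\nu_n}$ for all large $n$.*

**Corollary 1.** *Make the same assumptions.*

*(i) If some $\theta\in\Theta_0$ satisfies $A_\theta=A_0/2$, then*
$$\Theta_*=\{\theta\in\Theta_0:A_\theta=A_0/2\}.$$

*(ii) Suppose that the model is correctly specified, and let $\mathcal R(\theta)=\int_0^1\operatorname{tr}A_\theta^{1/2}\,\mathrm dt$. If $\mathcal R(\theta_j)\le\mathcal R(\theta_0)-c|\theta_j-\theta_0|$ along some sequence $\theta_j\to\theta_0$ in $\Theta_0\setminus\{\theta_0\}$, then $\theta_0\notin\Theta_*\cup\bar\Theta_*$.*

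The factor $1/2$ does not depend on the prior, the kernel, the dimension, the shape of the transition laws or the threshold within (1). By a linear change of coordinates, it is also the same for every weighted Euclidean norm on $\mathbb R^d$.

Part (ii) shows that the failure does not require the halved covariance to be available. If the noise level $\mathcal R$ can be lowered to first order within $\Theta_0$, then a fixed neighbourhood of the truth loses all its mass under both posteriors.

## 4. Illustrative examples

### 4.1. Normal and negative binomial models

Let $Q_\theta=\mathrm N(\mu,v)$, with $\theta=(\mu,v)$ in a compact rectangle of $\mathbb R\times(0,\infty)$ containing $(\mu_0,v_0)$ and $(\mu_0,v_0/2)$. Take a prior density bounded above and away from zero. Then $D_\infty=|\mu-\mu_0|/\sqrt3$, and A1–A4 hold with $\kappa=1$. Moreover,

$$K=v^{1/2}+\tfrac12v_0v^{-1/2},\qquad\bar K=(v+v_0)^{1/2}.$$

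The exact posterior concentrates at $(\mu_0,v_0)$. The pseudo-posterior concentrates at $(\mu_0,v_0/2)$, and the coarsened-posterior at $\mu_0$ and the smallest variance in $\mathbb T$.

The same computation applies to negative binomial counts with mean $\mu$ and variance $\phi\mu$, where $\phi\in[1,\phi_{\max}]$. The pseudo-posterior of $\phi$ concentrates at $\max(1,\phi_0/2)$. Overdispersion by any factor up to two is therefore reported as Poisson variation.

### 4.2. Birth and death model

Let the population size be $n(1+V_k)$. Let $Q_\theta(t,u;\cdot)$ be the law of the difference of independent Poisson variables with means $\beta(1+u)_+$ and $\mu(1+u)_+$. Take $\mathbb T\subset(0,\infty)^2$ to be a rectangle in the coordinates $(\beta-\mu,\beta+\mu)$, with a prior as above.

Remarks 1 and 2 apply, with $\kappa=1$. The set $\Theta_0$ fixes the growth rate $\beta-\mu$, and $A_\theta(t)=(\beta+\mu)e^{(\beta_0-\mu_0)t}$. Hence $\Pi_n$ concentrates at

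$$(\beta_*,\mu_*)=\Big(\frac{3\beta_0-\mu_0}4,\frac{3\mu_0-\beta_0}4\Big),$$

provided that this point is in $\mathbb T$. If $(\beta_0,\mu_0)=(2,1)$, the reproduction number $\beta/\mu$ equals 2, while its pseudo-posterior concentrates at 5.

### 4.3. Endpoints of the threshold range

Neither condition in (1) can be dropped.

**Proposition 1.** *Let $\gamma>0$.*

*(i) Assume A1–A5 and $\epsilon_n=\gamma n^{-1/2}$. For each open $\mathbb O$ meeting $\Theta_0$,*
$$\lim_{\delta\to0}\limsup_n\mathrm P\{\Pi_n(\mathbb O)<\delta\}=0.$$

*(ii) Let $Q_v=\mathrm N(0,v)$ and $Q_0=Q_{v_0}$. Let the prior have full support on a compact interval of $(0,\infty)$ containing $[v_0/2,v_0]$. For the accept/reject kernel and $\epsilon_n=\gamma/n$, $\Pi_n$ almost surely converges weakly to the point mass at*

$$v_\gamma=\frac{v_0}{1+\{1+v_0^2/(4\gamma^4)\}^{-1/2}} .$$

At the upper endpoint, no part of $\Theta_0$ is excluded. At the lower endpoint, $v_\gamma$ increases from $v_0/2$ to $v_0$ as $\gamma$ decreases from infinity to zero.

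## 5. Monte Carlo sampling and a correction

In practice the threshold is usually implicit. One draws independent pairs $(\theta,\mathbf Y_n)$ from the prior and the simulator, and retains the proportion $\alpha_n$ with the smallest discrepancies. We allow any positive number of retained draws, including one.

**Corollary 2.** *Assume A1–A4, $n^{\kappa/2}\alpha_n\to0$ and $n^{-1}\log\alpha_n\to0$. For every $\lambda>0$, the fraction of retained parameters lying in $\Theta_*^\lambda$ tends to one in probability.*

In Section 4.1, for instance, the best simulation has variance parameter tending to $v_0/2$ whenever the number of simulations is of larger order than $n^{1/2}$ and subexponential in $n$. More computation therefore does not help, but a small change to the simulator does.

**Corollary 3.** *Assume A1–A5, (1) and correct specification. Replace each simulated increment by the average of two conditionally independent draws from $Q_\theta(t_k,V_k;\cdot)$. Then Theorem 2(i) and Corollary 2 hold with*

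$$\Theta_*=\{\theta\in\Theta_0:A_\theta=A_0\}\ni\theta_0 .$$

The modified algorithm is thus consistent whenever the drift and noise covariance together determine the parameter, although $D_\infty$ is unchanged. Averaging $j$ draws would select $A_\theta=jA_0/2$, when available, so two is the only number that works in general.

## 6. Discussion

Theorem 2 describes what happens inside the set located by Nguyen et al. (2023), and shows that their two posteriors can be asymptotically mutually singular. Results that bound $D_\infty$ under the posterior cannot detect this, because all points of $\Theta_0$ satisfy such bounds.

The closest statistical precedents concern other regimes. Frazier et al. (2020) give a misspecified example in which a parameter-dependent variance moves the ABC posterior away from the pseudo-true value, when the threshold lies below a positive minimal discrepancy. Our effect occurs under correct specification. Dean & Singh (2011) prove that ABC estimators in hidden Markov models have a bias that vanishes with the per-observation threshold, as in Proposition 1(ii). Under (1), by contrast, the bias does not change with the threshold. Wilkinson (2013) interprets ABC as exact inference with an added observation error, and the noisy ABC of Fearnhead & Prangle (2012) compensates by perturbing the data. Corollary 3 leaves the data unchanged.

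Theorem 1 is a small ball estimate with a random centre. Dereich (2003) and Dereich & Lifshits (2005) treat Gaussian measures with a centre drawn from the same measure. For Brownian paths, the constants in (2) can be anticipated by the spectral calculation used in the Hilbert space case. Lv & Hong (2021) treat two independent real random walks in the supremum norm, with a constant that is not explicit. Our estimates are explicit, allow multivariate state-dependent non-Gaussian transitions, and are uniform enough to be integrated against the prior. Ball probabilities at fixed per-letter distortion, and their maximization over a model, also arise in lossy compression (Dembo & Kontoyiannis, 2002; Harrison & Kontoyiannis, 2002), and the proof of Proposition 1(ii) follows that approach. The main proof combines the backward filter of linear-quadratic tracking (Anderson & Moore, 1990) with the change-of-measure method of large deviations (Dupuis & Ellis, 1997).

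Two limitations should be noted. We treat Euclidean comparison of fully observed paths, and do not claim the factor $1/2$ for other norms or for sparse observation times. Also, the truth is excluded slowly. In a correctly specified model satisfying Corollary 1(i), $K(\theta_0)^2=(9/8)\min_{\Theta_0}K^2$. Thus, when the acceptance probability is $n^{-\kappa/2}e^{-\ell}$, a small neighbourhood of $\theta_0$ retains mass about $e^{-\ell/8}$, on the logarithmic scale.

## Appendix

### Technical results

Throughout, $n$ is large, and we drop the subscript from $\epsilon_n,\nu_n,\varrho_n$. Constants may depend on the exponent of the $L_p$ norm $\|\cdot\|_p$, but not on $n$, time indices or points of $\mathbb T$. For martingale differences $\Delta_i$ and $p\ge2$, the Doob, Burkholder and Minkowski inequalities give

$$\Big\|\max_k\Big|\sum_{i\le k}\Delta_i\Big|\Big\|_p^2\le C\sum_i\|\Delta_i\|_p^2 .\tag{3}$$

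Put $\zeta_{k+1}=X_{k+1}-b_0(t_k,U_k)$, $\eta_{k+1}=Y_{k+1}-b_\theta(t_k,V_k)$ and $\omega_k=|U_k-u_0(t_k)|$. The first lemma is the usual fluid limit estimate (cf. Kurtz, 1970), and does not require (1).

**Lemma 1.** *(i) For $r>0$, $\mathrm P(\max_k\omega_k>r)\le Ce^{-cn\min(r,r^2)}$, and the same bound holds for $\max_k|V_k-u_\theta(t_k)|$. (ii) If $D_\infty(\theta)\ge2\epsilon+C/n$, then $\mathrm E\mathcal L_n(\theta)\le Ce^{-cnD_\infty(\theta)^2}$.*

*Proof.* Gronwall's inequality gives $\max_k\omega_k\le Cn^{-1}(1+\max_k|\sum_{i\le k}\zeta_i|)$. By A1, the conditional moment generating function of $\zeta_i$ is at most $e^{C|\lambda|^2}$ for $|\lambda|\le c$. The exponential maximal inequality, applied to each coordinate, proves (i) for $U$. The proof for $V$ is identical.

By the triangle inequality, $|D-D_\infty|$ is at most $C/n$ plus the two maxima in (i). Under the condition of (ii), $D\le\epsilon$ forces one of them to be at least $D_\infty/4$. Since $D_\infty$ is bounded, (ii) follows. ∎

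*Rescaling.* Now assume (1). Fix $\tau\in\mathbb T$, and $s$ in a fixed compact subset of $(0,\infty)$. Put $N=s\nu$, $h=N/n$ and $e_k=nh^{1/2}(V_k-U_k)$. Then

$$h^{1/2}+N^{-1/2}\le C\varrho,\qquad|V_k-U_k|\le C\varrho|e_k|,\qquad\frac1n\sum_{k=1}^n|e_k|^2=s(D/\epsilon)^2 .\tag{4}$$

We treat the two posteriors together.

- In the *pseudo case*, $\mathcal G_k=\sigma(\mathbf X_n,\mathbf Y_k)$, $\xi_k=\eta_k$ and $S_k=A_\tau(t_k)^{1/2}$. Define $m_n=0$ and $m_k=(I+hS_k)^{-1}(m_{k+1}+h^{1/2}\zeta_{k+1})$.
- In the *coarsened case*, $\mathcal G_k=\sigma(\mathbf X_k,\mathbf Y_k)$, $\xi_k=\eta_k-\zeta_k$, $S_k=\{A_\tau(t_k)+A_0(t_k)\}^{1/2}$ and $m_k=0$. Here $K$ is to be read as $\bar K$.

In both cases $m_k$ is $\mathcal G_0$-measurable, the eigenvalues of $S_k$ lie in $[c,C]$, and $|S_{k+1}-S_k|\le C/n$. Given $\mathcal G_k$, the variable $\xi_{k+1}$ is centred and has a bounded exponential moment. Its conditional covariance $\Gamma_k$ is at least $cI$ and satisfies

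$$|\Gamma_k-S_k^2|\le C(|\theta-\tau|+\omega_k+\varrho|e_k|).\tag{5}$$

With $g=h^{-1/2}(b_0-b_\theta)$, the definitions give

$$e_{k+1}-m_{k+1}=e_k-m_k+h^{1/2}\xi_{k+1}-hS_km_k-hg(t_k,U_k)+O(|e_k|/n).\tag{6}$$

The last term is $h^{1/2}\{b_\theta(t_k,V_k)-b_\theta(t_k,U_k)\}$, which is $\mathcal G_k$-measurable.

**Lemma 2.** *Let $T_k=n^{-1}\sum_{i<k}m_i$. There is $C_0$ such that, for all $p\ge2$:*

*(i) $\|m_k\|_p\le C$ and $\|T_k\|_p\le C\varrho$;*

*(ii) $\|(h\sum_{i\in\mathbb I}|m_i|^2-C_0h|\mathbb I|)_+\|_p\le C(h|\mathbb I|)^{1/2}$ for each set $\mathbb I$ of $|\mathbb I|$ consecutive indices;*

*(iii) $\|n^{-1}\sum_{k<n}(|m_k|^2+\operatorname{tr}S_k)-K(\tau)\|_p\le C\varrho$.*

*Proof.* The coarsened case is immediate. In the pseudo case, $m_i=h^{1/2}\sum_{l>i}\Phi_{il}\zeta_l$, where

$$\Phi_{il}=(I+hS_i)^{-1}\cdots(I+hS_{l-1})^{-1},\qquad|\Phi_{il}|\le e^{-ch(l-i)} .$$

The coefficient of each $\zeta_l$ in $T_k$ is $O(n^{-1}h^{-1/2})$. Both claims in (i) now follow from (3), in the filtration of the data.

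For $j\le l$, put $G_{jl}=h^2\sum_{i\in\mathbb I,\,i<j}\Phi_{ij}^\top\Phi_{il}$. Then

$$h\sum_{i\in\mathbb I}|m_i|^2=\sum_l\Big(\zeta_l^\top G_{ll}\zeta_l+2\sum_{j<l}\zeta_j^\top G_{jl}\zeta_l\Big)=\sum_l\operatorname{tr}\{G_{ll}\,a_0(t_{l-1},U_{l-1})\}+\sum_l\Delta_l,\tag{7}$$

where the $\Delta_l$ are martingale differences. We have $|G_{jl}|\le h\gamma_je^{-ch(l-j)}$, where $\gamma_j=h\sum_{i\in\mathbb I,\,i<j}e^{-2ch(j-i)}$ satisfies $\gamma_j\le C$ and $\sum_j\gamma_j\le C|\mathbb I|$. Hölder's inequality and (3) give

$$\|\Delta_l\|_p^2\le Ch^2\sum_{j\le l}\gamma_j^2e^{-2ch(l-j)},\qquad\Big\|\sum_l\Delta_l\Big\|_p^2\le Ch|\mathbb I| .$$

The trace term in (7) is at most $C_0h|\mathbb I|$, which proves (ii).

For (iii), take $\mathbb I=\{0,\dots,n-1\}$ and divide (7) by $N$. The martingale term has $L_p$ norm $O(N^{-1/2})$. The trace term becomes

$$\frac1n\sum_{i<n}h\sum_{l>i}\operatorname{tr}\{\Phi_{il}^\top\Phi_{il}\,a_0(t_{l-1},U_{l-1})\}.$$

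In it we use

$$|\Phi_{il}-(I+hS_i)^{-(l-i)}|\le Chn^{-1}(l-i)^2e^{-ch(l-i)},$$
$$|a_0(t_{l-1},U_{l-1})-A_0(t_i)|\le C\{(l-i)/n+\omega_{l-1}\},$$

and then extend the inner sum to infinity. By Lemma 1, the total error is $O(N^{-1}+n^{-1/2})$ in $L_p$. Finally,

$$h\sum_{j\ge1}(I+hS_i)^{-2j}=(2S_i+hS_i^2)^{-1}=\tfrac12S_i^{-1}+O(h),$$

and (iii) follows by Riemann summation. ∎

**Lemma 3.** *Fix $x,B,\delta>0$. With high probability, simultaneously for all $\theta$ with $D_\infty(\theta)\le B(\nu/n)^{1/2}$,*

$$\mathrm P(D\le x\epsilon\mid\mathcal G_0)\le\exp[-\nu\{K(\theta)^2/(8x^2)-\delta\}].$$

*Proof. Step 1: a good event for the data.* Take a $\varrho$-net of $\mathbb T$ with $O(\varrho^{-q})$ points. For each net point $\tau$, use $s=K(\tau)/(2x^2)$. By Lemma 2, Markov's inequality with arbitrarily large $p$, and a union bound, the following hold with high probability at every net point:

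$$\frac1n\sum_k|m_k|^4\le\varrho^{-1/16},\qquad|T_n|+\frac1n\sum_k|T_k|\le\varrho^{1/2},\qquad\frac1n\sum_{k<n}(|m_k|^2+\operatorname{tr}S_k)\ge K(\tau)-\varrho^{1/2}.$$

We work on this $\mathcal G_0$-measurable event. Given $\theta$, choose a net point $\tau$ within distance $\varrho$.

By A3, $g$ has bounded supremum norm and Lipschitz constant. Hence $f_k=S_k^{-1}g(t_k,u_0(t_k))$ satisfies $|f_k|\le C$ and $|f_{k+1}-f_k|\le C/n$. Summation by parts gives $|n^{-1}\sum_{k<n}m_k^\top f_k|\le C\varrho^{1/2}$. Therefore $M_k=m_k+f_k$ satisfies

$$\frac1n\sum_{k<n}(|M_k|^2+\operatorname{tr}S_k)\ge K(\tau)-C\varrho^{1/2}.\tag{8}$$

Put $z_k=e_k-M_k$. By (6),

$$z_{k+1}=z_k'+h^{1/2}\xi_{k+1},\qquad z_k'=z_k-hS_kM_k+hr_k,$$

where $r_k$ is $\mathcal G_k$-measurable. Whenever $\omega_k\le\varrho^{1/2}$, (5) and (6) give

$$|r_k|+|\Gamma_k-S_k^2|\le C\varrho^{1/2}(1+|e_k|).\tag{9}$$

*Step 2: a one-step estimate.* Let $R=\varrho^{-1/4}$, and define

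$$\chi_k(z)=\exp\{-z^\top S_k^{-1}z/(2R)\},\qquad\psi_k=R(1-\chi_k),\qquad H_k=\nabla\psi_k\nabla\psi_k^\top-\nabla^2\psi_k .$$

Then $0\le\psi_k\le R$, $|\nabla\psi_k|\le CR^{1/2}$ and $|\psi_{k+1}-\psi_k|\le CR/n$. The second and third derivatives of $\psi_k$ are bounded. Thus $|H_k|\le CR$, and $H_k$ has Lipschitz constant at most $CR^{1/2}$. Set

$$\ell_k=\log\mathrm E[\exp\{\psi_k(z_k)-\psi_{k+1}(z_{k+1})\}\mid\mathcal G_k].$$

The third derivatives of $y\mapsto\exp\{\psi_k(z_k')-\psi_k(z_k'+y)\}$ are at most $CR^{3/2}\exp(CR^{1/2}|y|)$. Since $hR\to0$, Taylor's formula and A1 give

$$\ell_k\le\psi_k(z_k)-\psi_k(z_k')+\tfrac h2\operatorname{tr}\{\Gamma_kH_k(z_k')\}+C(hR)^{3/2}+CR/n .$$

Suppose that $\omega_k\le\varrho^{1/2}$, and omit the index $k$ on the right. Expanding about $z_k$ and using (9),

$$\ell_k/h\le\nabla\psi(z)^\top SM+\tfrac12\operatorname{tr}\{S^2H(z)\}+C\varrho^{1/4}(1+|e|^2+|M|^2).$$

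Since $\nabla\psi=\chi S^{-1}z$, the first two terms equal

$$\tfrac12|\chi z+M|^2-\tfrac12|M|^2-\tfrac12\chi\operatorname{tr}S+\chi|z|^2/(2R).$$

By convexity, $|\chi z+M|^2=|\chi e+(1-\chi)M|^2\le|e|^2+(1-\chi)|M|^2$. Also $1-\chi\le CR^{-1/2}|z|$. Consequently,

$$\ell_k/h\le\tfrac12(|e_k|^2-|M_k|^2-\operatorname{tr}S_k)+C\varrho^{1/8}(1+|e_k|^2+|m_k|^4).\tag{10}$$

*Step 3: summation.* On the event $\mathcal E=\{D\le x\epsilon,\ \max_k\omega_k\le\varrho^{1/2}\}$, relations (4), (8) and (10), with $e_0=0$, yield

$$\sum_{k<n}\ell_k\le\tfrac N2\{sx^2-K(\tau)+C\varrho^{1/16}\}=-\nu\{K(\theta)^2/(8x^2)-o(1)\}.$$

The variable $\exp\{\psi_0(z_0)-\psi_n(z_n)-\sum_k\ell_k\}$ has conditional mean one given $\mathcal G_0$, and $R\le\nu^{1/8}$. Markov's inequality therefore gives

$$\mathrm P(\mathcal E\mid\mathcal G_0)\le\exp[-\nu\{K(\theta)^2/(8x^2)-o(1)\}],$$

uniformly in $\theta$. By Lemma 1, $\mathrm P(\max_k\omega_k>\varrho^{1/2})\le Ce^{-cn\varrho}\le Ce^{-c\nu/\varrho}$. In the pseudo case, we remove this event from the good event of Step 1. In the coarsened case, we add its probability, which is negligible. ∎

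**Lemma 4.** *Fix $\delta>0$ and suppose that $D_\infty(\theta)\le n^{-1/2}$. With high probability,*

$$\mathrm E[\exp\{-\nu s^2(D/\epsilon)^2/2\}\mid\mathcal G_0]\ge\exp[-\nu\{sK(\theta)/2+\delta\}].$$

*The bound on the failure probability is uniform in $\theta$ and $s$.*

*Proof. Step 1: a change of measure.* Take $\tau=\theta$, and now put $z_k=e_k-m_k$. By A3 and (6),

$$z_{k+1}=z_k+h^{1/2}\xi_{k+1}-hS_km_k+hr_k,\qquad|r_k|\le C(|e_k|/N+N^{-1/2}).\tag{11}$$

Let $\bar z_k$ be the projection of $z_k$ onto the centred ball of radius $h^{-1/4}$. Put

$$\lambda_k=-h^{1/2}\Gamma_k^{-1}S_k\bar z_k,\qquad\Lambda_k=\log\mathrm E(e^{\lambda_k^\top\xi_{k+1}}\mid\mathcal G_k),$$

so that $|\lambda_k|\le Ch^{1/4}$. Define $\tilde{\mathrm P}$ by

$$\mathrm d\tilde{\mathrm P}/\mathrm d\mathrm P=\exp\sum_{k<n}(\lambda_k^\top\xi_{k+1}-\Lambda_k).$$

It agrees with $\mathrm P$ on $\mathcal G_0$. For the rest of the proof, $L_p$ norms refer to $\tilde{\mathrm P}$.

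By A1 and Taylor expansion of the cumulant generating function, under $\tilde{\mathrm P}(\cdot\mid\mathcal G_k)$ the variable $\xi_{k+1}$ has bounded moments of each order and second moment matrix $\Gamma_k+O(h^{1/4})$. Its mean $\mu_k$ and the relative entropy $\mathcal H_k=\lambda_k^\top\mu_k-\Lambda_k$ satisfy

$$\mu_k=-h^{1/2}S_k\bar z_k+O(h|\bar z_k|^2),\qquad\mathcal H_k=\tfrac h2\bar z_k^\top S_k\Gamma_k^{-1}S_k\bar z_k+O(h^{3/2}|\bar z_k|^3).\tag{12}$$

*Step 2: $\max_k\|z_k\|_p\le C$ for each $p$.* Let $F(z)=(1+|z|^2)^{1/2}$, whose gradient and Hessian have norm at most one. By (12), $z_k^\top\mu_k\le-ch^{1/2}|z_k||\bar z_k|$. Also $|z_k||\bar z_k|/F(z_k)\ge|\bar z_k|-1$. Hence (11) gives

$$F(z_{k+1})\le F(z_k)-c_1h|\bar z_k|+C_1h(1+|m_k|^2)+C_1F(z_k)/n+\Delta_{k+1}.\tag{13}$$

Here $\Delta_{k+1}$ is $F(z_k+h^{1/2}\xi_{k+1})$ minus its conditional mean, so $\|\Delta_{k+1}\|_p\le Ch^{1/2}$.

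Choose $B$ with $c_1B/2\ge C_1(1+C_0)+1$, and put

$$Z_k=\max_{0\le j\le k}\sum_{i=j}^{k-1}\{C_1h(1+|m_i|^2)+\Delta_{i+1}-c_1Bh\}.$$

For $l\ge0$, let $\mathbb I_l=\{0\le i<k:h(k-i)\le2^l\}$ and

$$E_l=C_1\Big(h\sum_{i\in\mathbb I_l}|m_i|^2-C_0h|\mathbb I_l|\Big)_++\max_{j\in\mathbb I_l}\Big|\sum_{i=j}^{k-1}\Delta_{i+1}\Big| .$$

Lemma 2(ii) and (3) give $\|E_l\|_{3p}\le C2^{l/2}$. For $j\in\mathbb I_l\setminus\mathbb I_{l-1}$ with $l\ge1$, the sum in the definition of $Z_k$ is at most $E_l-2^l\le4^{-l}E_l^3$. Thus $0\le Z_k\le C+E_0+\sum_{l\ge1}4^{-l}E_l^3$, and $\|Z_k\|_p\le C$.

Let $j$ be the last index in $\{0,\dots,k\}$ with $|z_j|\le B$, or zero if there is none. Then $|\bar z_i|\ge B$ for $j<i\le k$. Summing (13) from $j$ to $k-1$ gives

$$F(z_k)\le C+|m_0|+Z_k+C_1n^{-1}\sum_{i<k}F(z_i).$$

Taking $L_p$ norms and applying Gronwall's inequality proves the claim.

*Step 3: the cost of the change of measure.* Write $\mathcal O(y)$ for a variable whose $L_p$ norm is at most $C_py$ for every $p$. Step 2 gives $e_k=\mathcal O(1)$, $r_k=\mathcal O(\varrho)$ and $|z_k-\bar z_k|\le h^{1/4}|z_k|^2=\mathcal O(\varrho^{1/2})$.

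We also have $\omega_k=\mathcal O(\varrho^{1/2})$. In the pseudo case this follows from Lemma 1. In the coarsened case, $\zeta_{k+1}$ has conditional mean $O(h^{1/4})$ and bounded moments under $\tilde{\mathrm P}$, so it follows from (3) and Gronwall's inequality. By (5), $\Gamma_k=S_k^2+\mathcal O(\varrho^{1/2})$.

Let $q_k=z_k^\top S_k^{-1}z_k/2$. From (11) and (12),

$$\tilde{\mathrm E}(q_{k+1}-q_k\mid\mathcal G_k)=h\{-|z_k|^2-z_k^\top m_k+\tfrac12\operatorname{tr}S_k+\mathcal O(\varrho^{1/2})\},$$

and $\mathcal H_k=h\{|z_k|^2/2+\mathcal O(\varrho^{1/2})\}$. Since $e_k=z_k+m_k$, the terms involving $z_k$ cancel in the sum

$$\mathcal H_k+\tfrac h2|e_k|^2+\tilde{\mathrm E}(q_{k+1}-q_k\mid\mathcal G_k)=\tfrac h2\{|m_k|^2+\operatorname{tr}S_k+\mathcal O(\varrho^{1/2})\}.$$

Sum over $k<n$, using $q_n\ge0$, $q_0=\mathcal O(1)$, $e_n=\mathcal O(1)$ and Lemma 2(iii). Jensen's inequality gives

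$$-\log\mathrm E\Big(e^{-\frac h2\sum_{k=1}^n|e_k|^2}\Bigm|\mathcal G_0\Big)\le\tilde{\mathrm E}\Big(\sum_{k<n}\mathcal H_k+\frac h2\sum_{k=1}^n|e_k|^2\Bigm|\mathcal G_0\Big)\le N\{K(\theta)/2+\mathcal O(\varrho^{1/2})\}.$$

The final error is $\mathcal G_0$-measurable, so it has the same moments under $\mathrm P$. Markov's inequality and (4) complete the proof. ∎

**Lemma 5.** *Fix $\delta>0$ and suppose that $D_\infty(\theta)\le n^{-1/2}$. With high probability,*

$$\mathrm E\{W(D/\epsilon)\mid\mathcal G_0\}\ge\exp[-\nu\{K(\theta)^2/8+\delta\}].$$

*The bound on the failure probability is uniform in $\theta$.*

*Proof.* Write $K=K(\theta)$. Take $0<x_-<x<x_+<1$ and $s=K/(2x^2)$. By Lemma 3, the event $\{y\le D/\epsilon\le y'\}$ contributes at most

$$\exp\Big[-\nu\Big\{\frac{K^2}8\Big(\frac{y^2}{x^4}+\frac1{y'^2}\Big)-\delta'\Big\}\Big]$$

to the expectation in Lemma 4, for any fixed $\delta'>0$. This bound is trivially valid for $y'=\infty$.

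The function $y^2/x^4+y^{-2}$ has its unique minimum $2/x^2$ at $y=x$, and tends to infinity at $0$ and $\infty$. We can therefore cover $[0,x_-]\cup[x_+,\infty)$ by finitely many intervals, not depending on $\theta$, each with $y^2/x^4+y'^{-2}>2/x^2$. For small $\delta'$, their total contribution is less than half of the lower bound $\exp[-\nu\{K^2/(4x^2)+\delta'\}]$ from Lemma 4. Hence

$$\mathrm P(x_-<D/\epsilon<x_+\mid\mathcal G_0)\ge\tfrac12\exp\Big[-\nu\Big\{\frac{K^2}8\Big(\frac2{x^2}-\frac{x_-^2}{x^4}\Big)+\delta'\Big\}\Big].$$

Choose $x_-$ close to one and apply A5. ∎

### Proofs of main results

*Proof of Theorem 1.* For (i), shrink $\mathbb O$ so that it still meets $\Theta_0$ and $\sup_{\mathbb O}K^2/8<J-2\delta$ for some $\delta>0$. By A4, the set $\mathbb O\cap\{D_\infty\le n^{-1/2}\}$ has prior mass at least $cn^{-\kappa/2}$. By Fubini's theorem and Markov's inequality, with high probability the bound of Lemma 5 holds on at least half of this mass. This proves (i).

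For (ii), choose $J<J'<\mathcal I(\mathbb F)$ and split $\mathbb F$ according to whether $D_\infty\le B(\nu/n)^{1/2}$. On the part where this holds, compactness and continuity show that $K^2/8\ge J'$ for large $n$. By Lemma 3 and A4, with high probability this part contributes at most

$$C(B^2\nu/n)^{\kappa/2}e^{-(J+J')\nu/2}\le\tfrac12n^{-\kappa/2}e^{-J\nu}.$$

On the other part, $D_\infty>B\nu\epsilon$, so Lemma 1(ii) applies. By A4, its expected contribution is at most

$$Ce^{-cB^2\nu/2}\int e^{-cnD_\infty^2/2}\,\mathrm d\Pi\le Cn^{-\kappa/2}e^{-cB^2\nu/2},$$

where $c$ does not depend on $B$. Choose $B$ with $cB^2/2\ge J+1$. This contribution then exceeds $\frac12n^{-\kappa/2}e^{-J\nu}$ with probability at most $Ce^{-\nu}$, which is $O(\varrho^p)$ because $\nu^{-1/2}\le\varrho$.

Part (iii) follows in the same way from the coarsened case of the lemmas, where $\mathcal G_0$ is trivial. ∎

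*Proof of Theorem 2.* The set $\mathbb F=\mathbb T\setminus\Theta_*^\lambda$ is compact, so $\mathcal I(\mathbb F)>\mathcal I(\mathbb T)$. Choose $\mathcal I(\mathbb T)<J_1<J_2<\mathcal I(\mathbb F)$. Theorem 1 gives $\Pi_n(\mathbb F)\le e^{-(J_2-J_1)\nu}$ with high probability. The coarsened case is identical. ∎

*Proof of Corollary 1.* Let $S=A_\theta^{1/2}$ and $S_*=(A_0/2)^{1/2}$. Expanding the trace shows that

$$K(\theta)=2\int_0^1\operatorname{tr}S_*\,\mathrm dt+\int_0^1\operatorname{tr}\{(S-S_*)S^{-1}(S-S_*)\}\,\mathrm dt .$$

The second integral is non-negative, and by continuity it vanishes exactly when $S=S_*$. This proves (i).

For (ii), the derivatives at $A=A_0$ of $\operatorname{tr}A^{1/2}$, $\operatorname{tr}(A^{-1/2}A_0)$ and $\operatorname{tr}\{(A+A_0)^{1/2}\}$ in a direction $E$ are $1/2$, $-1/2$ and $2^{-3/2}$ times $\operatorname{tr}(A_0^{-1/2}E)$, respectively. Hence, up to terms of order $|\theta-\theta_0|^2$,

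$$K(\theta)-K(\theta_0)=\tfrac12\{\mathcal R(\theta)-\mathcal R(\theta_0)\},\qquad\bar K(\theta)-\bar K(\theta_0)=2^{-1/2}\{\mathcal R(\theta)-\mathcal R(\theta_0)\}.$$

Both differences are negative at $\theta_j$ for large $j$. ∎

*Proof of Corollary 2.* Take $\mathbb F$ as in the proof of Theorem 2, and $\mathcal I(\mathbb T)<J<\mathcal I(\mathbb F)$. Define $\nu$ by $\alpha_n=n^{-\kappa/2}e^{-J\nu}$, and put $\epsilon=(n\nu)^{-1/2}$, which satisfies (1). Suppose that $k_n$ of $k_n/\alpha_n$ draws are retained.

Apply Theorem 1 with the accept/reject kernel, and condition on data for which its bounds hold. The number of draws with $D<\epsilon$ is binomial with mean at least $k_ne^{c\nu}$. By Chebyshev's inequality it exceeds $k_n$ with probability tending to one, in which case every retained draw has $D<\epsilon$. The number of draws with $D<\epsilon$ and $\theta\in\mathbb F$ has mean at most $k_ne^{-c\nu}$. Markov's inequality completes the proof. ∎

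*Proof of Corollary 3.* The modified simulator has mean $b_\theta$ and covariance $a_\theta/2$, and satisfies A1–A4 with the same $Q_0$ and $D_\infty$. Apply Corollary 1(i), which does not require correct specification. ∎

*Proof of Proposition 1.* For (i), Lemma 1(ii) and A4 give $\mathrm E\int\mathcal L_n\,\mathrm d\Pi\le Cn^{-\kappa/2}$. It remains to show that $n^{\kappa/2}\int_{\mathbb O}\mathcal L_n\,\mathrm d\Pi$ is bounded away from zero in probability.

If it is not, there is an increasing sequence $n_j\ge j^2$ along which it is below $e^{-j^2}$ with probability at least $c$. Put $\epsilon_n'=(nj)^{-1/2}$ for $n_j\le n<n_{j+1}$. This threshold satisfies (1), and A5 gives $W(D/\epsilon_n)\ge cW(D/\epsilon_n')$ for large $n$. Theorem 1(i) then gives a lower bound $ce^{-Jj}$ with probability tending to one, a contradiction.

For (ii), acceptance means $n^3D^2<n\gamma^2$. The matrix $(\min(i,j))_{i,j\le n}$ has eigenvalues $\lambda_j=(2-2\cos\phi_j)^{-1}$, where $\phi_j=(2j-1)\pi/(2n+1)$. Diagonalization gives, for $x>0$,

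$$-\frac2n\log\mathrm E(e^{-xn^3D^2/2}\mid\mathbf X_n)=\frac1n\sum_{j=1}^n\Big\{\log(1+xv\lambda_j)+\frac{xv_0\lambda_jG_j^2}{1+xv\lambda_j}\Big\},$$

where, for each $n$, the $G_j$ are independent standard normal functions of the data. The coefficients of $G_j^2$ are bounded. A fourth moment bound, the Borel–Cantelli lemma and Riemann summation show that the right side converges almost surely to

$$\Psi_v(x)=\frac1\pi\int_0^\pi\Big\{\log\Big(1+\frac{xv}{2-2\cos\phi}\Big)+\frac{xv_0}{2-2\cos\phi+xv}\Big\}\mathrm d\phi=y+\frac{v_0}v\tanh\frac y2,$$

where $xv=2\cosh y-2$. By monotonicity, the convergence holds for all $x$ simultaneously.

The function $\Psi_v$ is smooth and strictly concave, and its derivative decreases from infinity to zero. Chernoff's bound and the tilting argument of the Gärtner–Ellis theorem therefore give

$$-\frac2n\log\mathcal L_n(v)\to\mathcal J(v)=\sup_{x>0}\{\Psi_v(x)-\gamma^2x\}=\sup_{y>0}\Big[y+\frac{v_0\tanh(y/2)-2\gamma^2(\cosh y-1)}v\Big].$$

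The limit is finite and convex in $1/v$, hence continuous. Since $v^{n/2}\mathcal L_n(v)$ is non-decreasing in $v$, the convergence is almost surely uniform on $\mathbb T$.

The numerator in the last display vanishes at the point $y_*$ with $\sinh y_*=v_0/(2\gamma^2)$. Thus $\mathcal J(v)\ge y_*$ for every $v$. By concavity in $x$, equality holds exactly when $y_*$ is stationary, that is, when

$$v+\frac{v_0}{1+\cosh y_*}=2\gamma^2\sinh y_*=v_0 .$$

The unique solution is $v=v_\gamma$. Uniform convergence and the full support of the prior give concentration at this point. ∎
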